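\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Bz}{\operatorname{Bz}}
\newcommand{\nBz}{\widehat{\operatorname{Bz}}}
\newcommand{\SSI}{\operatorname{SSI}}
\newcommand{\pp}{\bar p}

\begin{document}

\title{The worst-case error of the inverse power index problem for large committees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The inverse power index problem asks for a voting rule whose power distribution is as close as possible to a desired one. Alon and Edelman showed that the error need not vanish, however many players there are. We determine how large it can be. For every sufficiently large number $n$ of players, each desired distribution is within $\Vert\cdot\Vert_1$-distance $\frac25$ of the normalized Banzhaf vector of a weighted game, and within $\frac13$ of the Shapley-Shubik vector of a weighted game. Neither constant can be lowered, even if all simple games are admitted. This proves, for large $n$, a conjecture of Kurz on the Shapley-Shubik index. His corresponding conjecture on the Banzhaf index is false for all $n\ge5$. We also solve the inverse problem for $(0.75,0.25,0,\dots,0)$ exactly, for both indices and all $n\ge3$, and confirm the conjectured errors $\frac13$ and, in the limit, $\frac{14}{37}$.
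\end{abstract}

\maketitle

\section{Introduction}
The voting rule of a council or a shareholder meeting is usually chosen with some distribution of influence in mind. Once a power index $P$ is fixed, the designer faces the inverse power index problem: given a desired power distribution $\sigma$, find a voting rule $v$ that minimizes $\Vert P(v)-\sigma\Vert_1$. For this problem and its variants there are heuristics and integer linear programs \cite{K12,K16,KN}, approximation algorithms \cite{DDFS,DDS}, and hardness results \cite{DP}. None of them says how large the minimum can be.

Two kinds of partial answers are known. If all entries of $\sigma$ are small, Neyman's limit theorem \cite{Ney} shows that the error for the Shapley-Shubik index is small. If $\sigma$ is concentrated on a few players, Alon and Edelman \cite{AE} showed that the error for the Banzhaf index can stay bounded away from zero for all numbers $n$ of players. The standard example is $(0.75,0.25,0,\dots,0)$. For it Kurz derived the lower bound $\frac19$ in \cite{K12}. He improved it to $\frac18$ in \cite{K16}, where he also extended the method to several other indices and left the Shapley-Shubik index open. From computations for small $n$ he was led to two conjectures, for weighted, complete and simple games alike; see \cite[Conjectures 1 and 2]{K12} and \cite[Conjectures 13 and 14]{K14}.
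\begin{enumerate}
\item[(A)] The error for $(0.75,0.25,0,\dots,0)$ is at least $\frac13$ for the Shapley-Shubik index. For the Banzhaf index it is at least an explicit number $\beta_n$, which tends to $\frac{14}{37}$.
\item[(B)] For $n\ge3$, no desired distribution has an error larger than $\frac13$ or $\beta_n$, respectively.
\end{enumerate}

Our main result determines the worst-case error for all sufficiently large $n$. It is exactly $\frac13$ for the Shapley-Shubik index and exactly $\frac25$ for the Banzhaf index. Weighted games achieve these guarantees, and simple games do no better. As far as we know, no sharp bound valid for all desired distributions was available beyond very small $n$. We also prove (A), with equality, for all $n\ge3$. The Banzhaf part of (B) fails for every $n\ge5$, because $(0.7,0.3,0,\dots,0)$ has error $\frac25>\beta_n$. We prove the Shapley-Shubik part of (B) only for $n$ beyond an absolute constant, which we have not computed.

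The upper bounds start from a weighted game whose quota is drawn at random from a tiny interval. A fixed point argument shows that such a game can meet any distribution exactly. We then replace the random draw by the votes of some of the least important players, and bound the power that they acquire in this way. Randomized quotas are an old device for making power proportional to weight, see Berg and Holler \cite{BH}. A fixed point approach to the inverse problem was proposed heuristically by Leech, see \cite[Section 1.1]{K12}. For the lower bounds we follow \cite{AE} in applying an edge-isoperimetric inequality to reduced games, but we use its exact form and its biased form.

Sections~\ref{sec_games} and \ref{sec_indices} collect definitions and tools. Section~\ref{sec_main} contains the main theorem and the construction behind it. Section~\ref{sec_two} solves the inverse problem for the two distributions above, and Section~\ref{sec_conclusion} lists open questions. The proofs of the technical lemmas are in three appendices. No proof relies on a computer.

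\section{Binary voting procedures}\label{sec_games}
We use the notation of \cite{K16}. A \emph{simple game} on $[n]=\{1,\dots,n\}$ is a monotone function $v:2^{[n]}\to\{0,1\}$ with $v(\emptyset)=0$ and $v([n])=1$. It is \emph{weighted}, written $[q;w_1,\dots,w_n]$ with $w_i\ge0$, if $S$ wins exactly when $w(S)=\sum_{i\in S}w_i\ge q$. The sets of weighted and of simple games are $\mathcal T_n$ and $\mathcal S_n$. The complete simple games lie between them. We write small coalitions without braces, e.g.\ $134$ for $\{1,3,4\}$.

Fix $H\subseteq[n]$. For $A\subseteq H$ the \emph{reduced game} $v_A$ on $[n]-H$ is given by $v_A(S)=v(A\cup S)$. We say that $A$ \emph{surely wins} if $v_A\equiv1$ and \emph{surely loses} if $v_A\equiv0$.

\begin{definition}
For $y\in2^{-m}\mathbb Z\cap[0,1]$, the \emph{lexicographic game} $\ell_y$ on $m$ players accepts the votes $z\in\{0,1\}^m$ if and only if $\sum_j2^{-j}z_j\ge1-y$. The constant functions $\ell_0$ and $\ell_1$ are included.
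\end{definition}

We have $\ell_y=z_1\wedge\ell_{2y}$ for $y\le\frac12$ and $\ell_y=z_1\vee\ell_{2y-1}$ for $y\ge\frac12$. In particular, the dual of $\ell_y$ is $\ell_{1-y}$.

We will use the LYM inequality: an antichain $\mathcal A$ of subsets of an $l$-set satisfies $\sum_{A\in\mathcal A}\binom l{|A|}^{-1}\le1$. For $l\ge3$ it gives $|\mathcal A|\le\frac38\cdot2^l$.

\section{Power indices}\label{sec_indices}
Let $\pp=1-p$. A \emph{$p$-random} coalition contains each player independently with probability $p$. For a monotone function $v$, let $G_v(p)$ be the probability that it wins. Let $I^p_i(v)$ be the probability that $v(S+i)\ne v(S-i)$ for $p$-random $S$. Then $G_v'(p)=\sum_iI_i^p(v)$. The absolute Banzhaf index and, by Owen's formula \cite{Owen}, the Shapley-Shubik index are
$$\Bz_i(v)=I_i^{1/2}(v),\qquad \SSI_i(v)=\int_0^1I_i^p(v)\,dp.$$
The normalized Banzhaf index is $\nBz=\Bz/\Vert\Bz\Vert_1$. For a set $X$ of players we put $P_X=\sum_{i\in X}P_i$. Integrals without limits are over $p\in[0,1]$. Conditioning on the votes in $H$ and writing $G_A=G_{v_A}$, we get
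\begin{align}
I^p_i(v)&=\sum_{A\subseteq H-i}p^{|A|}\pp^{\,|H|-1-|A|}\big(G_{A+i}(p)-G_A(p)\big)&&\text{for }i\in H,\label{eq_in}\\
I^p_i(v)&=\sum_{A\subseteq H}p^{|A|}\pp^{\,|H|-|A|}I_i^p(v_A)&&\text{for }i\notin H.\label{eq_out}
\end{align}

For a probability vector $\sigma\in\mathbb R^n$ and a class $\mathcal V_n$ of games, the optimal error is
$$d^P(\sigma,\mathcal V_n)=\min_{v\in\mathcal V_n}\Vert P(v)-\sigma\Vert_1 .$$
The \emph{overlap} of two vectors $x,y$ is $\sum_i\min\{x_i,y_i\}$. Two probability vectors with overlap $1-s$ have distance $2s$.

Let $\langle y\rangle$ be the distance from $y$ to the nearest integer. The \emph{Takagi function} is $T(y)=\sum_{j\ge0}2^{-j}\langle2^jy\rangle$. Like each of its terms it is even, $1$-periodic and subadditive, and $T(y)=\langle y\rangle+\frac12T(2y)$. Its first two terms add up to $\min\{2\langle y\rangle,\frac12\}$. Grouping all terms in pairs gives $T\le\frac23$, so
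\begin{equation}\label{eq_T}
\min\{2\langle y\rangle,\tfrac12\}\le T(y)\le\min\{\tfrac23,\langle y\rangle+\tfrac13\}.
\end{equation}
The recursion for $\ell_y$ yields $G_{\ell_y}(\frac12)=y$ and $\Vert\Bz(\ell_y)\Vert_1=2T(y)$. This link between $T$ and the cube is well known, see e.g.\ \cite{Lev}.

We need two known isoperimetric inequalities, for which we refer to \cite[Theorems 1.1 and 1.6]{EKL}. The first is the theorem of Harper, Lindsey, Bernstein and Hart that lexicographic families have the smallest edge boundary for their size. The second is usually written as $pG_v'\ge G_v\log_pG_v$.

\begin{theorem}\label{thm_iso}
Let $v$ be a monotone $\{0,1\}$-valued function.
\begin{enumerate}
\item $\Vert\Bz(v)\Vert_1\ge2T\big(G_v(\frac12)\big)$.
\item If $v$ is not constant, then $\log_pG_v(p)$ is non-increasing on $(0,1)$.
\end{enumerate}
\end{theorem}

In the other direction we prove the following bound in Appendix~\ref{app_lex}.

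\begin{lemma}\label{lem_lex}
Every lexicographic game $\ell$ satisfies $p\pp\,G_\ell'(p)\le\frac25$ for all $p\in[0,1]$.
\end{lemma}

\section{The worst-case approximation error}\label{sec_main}

\begin{theorem}\label{thm_main}
There is an absolute constant $n_0$ such that for all $n\ge n_0$ and every class $\mathcal T_n\subseteq\mathcal V_n\subseteq\mathcal S_n$ we have
$$\max_\sigma d^{\nBz}(\sigma,\mathcal V_n)=\frac25\qquad\text{and}\qquad\max_\sigma d^{\SSI}(\sigma,\mathcal V_n)=\frac13,$$
where $\sigma$ ranges over all probability vectors in $\mathbb R^n$.
\end{theorem}

The lower bounds are part of Theorem~\ref{thm_two}. For the upper bounds we need a weighted game whose power vector has overlap at least $\frac45$, respectively $\frac56$, with $\sigma$. Unless a game with at most four players does this, we select a vector $r\le\sigma$ of about this total mass and distribute power in proportion to $r$. The remaining mass is the budget for the players who simulate the random quota.

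\subsection{Tie-breaking games}
Let $n$ be large and $m=\lceil n^{2/3}\rceil$. We call the players in $R=[n-m]$ \emph{regular} and those in $M=[n]-R$ \emph{auxiliary}.

\begin{definition}\label{def_tb}
A simple game $v$ on $[n]$ is a \emph{tie-breaking game} if there are a number $q>\frac12$ and probability vectors $u,w$ with supports $J\subseteq K\subseteq R$, respectively, such that
\begin{enumerate}
\item $S$ wins if $w(S)>q$, and loses if $w(S)<q$;
\item $u(S)>\frac12$ implies $w(S)>q$, and $u(S)<\frac12$ implies $w(S)<q$;
\item for every $S\subseteq R$, the reduced game $v_S$ on $M$ is lexicographic.
\end{enumerate}
\end{definition}

We write $j=|J|$, $k=|K|$, and
$$\mathcal E=\{A\subseteq K:w(A)=q\},\qquad\mathcal U=\{A\subseteq J:u(A)=\tfrac12\}.$$
The members of $\mathcal E$ are called \emph{ties}. Both families are antichains, and $\mathcal U$ is closed under complements in $J$. Every tie $A$ has $A\cap J\in\mathcal U$. Among the subsets of $K$, the proper supersets of a tie surely win and its proper subsets surely lose. Since $q>\frac12$, every subset of $K$ that is disjoint from a tie surely loses as well. So any two ties intersect.

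\begin{proposition}\label{prop_fix}
Let $P\in\{\Bz,\SSI\}$. For every probability vector $r$ on $R$ there is a weighted tie-breaking game $v$ with
$$\sum_{i\in R}\big|P_i(v)-r_iP_R(v)\big|=O(n^{-1/3}),$$
where the implied constant is absolute.
\end{proposition}
\begin{proof}
Let $z_1,z_2,\dots$ be independent bits with mean $p\in(0,1)$. For $y\in[0,1]$ let $F_y(p)$ be the probability that $\sum_{l\ge1}2^{-l}z_l\ge1-y$. The sum has no atoms, so $F_y(p)$ increases continuously from $0$ to $1$ with $y$. For $y\in2^{-m}\mathbb Z$ it equals $G_{\ell_y}(p)$.

Fix $\varepsilon,\eta\in(0,\frac14)$. For a probability vector $x$ on $R$ and $S\subseteq R$ put
$$f_x(S)=\min\Big\{1,\max\Big\{0,\frac{x(S)-\frac12-\varepsilon}\eta\Big\}\Big\}.$$
Let $\psi^p_i(x)$ be the expectation of $F_{f_x(S+i)}(p)-F_{f_x(S)}(p)$ for $p$-random $S\subseteq R-i$. Put $\psi_i=\psi_i^{1/2}$ if $P=\Bz$, and $\psi_i=\int\psi_i^p$ if $P=\SSI$.

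The $\psi_i$ are continuous and non-negative, and $x_i=0$ implies $\psi_i(x)=0$. Their sum is positive because $f_x(\emptyset)=0$ and $f_x(R)=1$. Hence every $x$ lies in one of the closed sets
$$X_i=\Big\{x:\psi_i(x)\ge r_i\sum\nolimits_l\psi_l(x)\Big\}$$
with $x_i>0$. By the Knaster-Kuratowski-Mazurkiewicz lemma, the $X_i$ have a common point $x^{\varepsilon,\eta}$. At this point all the inequalities are equalities, so $\psi(x^{\varepsilon,\eta})$ is proportional to $r$.

Let $x^\varepsilon$ be an accumulation point of $x^{\varepsilon,\eta}$ as $\eta\to0$, and let $u$ be an accumulation point of $x^\varepsilon$ as $\varepsilon\to0$. There are finitely many coalitions. So we can fix $\varepsilon$ such that $w=x^\varepsilon$ and $q=\frac12+\varepsilon$ satisfy $J\subseteq K$ and condition (2). Then we can fix $\eta$ such that, for $x=x^{\varepsilon,\eta}$, we have $f_x(S)=1$ whenever $w(S)>q$ and $f_x(S)=0$ whenever $w(S)<q$. Define
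$$v=\big[q+\eta;\ x_1,\dots,x_{n-m},\ \eta/2,\eta/4,\dots,\eta/2^m\big].$$
For $S\subseteq R$ we have $v_S=\ell_{y(S)}$, where $y(S)=2^{-m}\lfloor2^mf_x(S)\rfloor$. Thus (1) and (3) hold.

It remains to bound the effect of this rounding. We have
$$0\le F_{f_x(S)}(p)-F_{y(S)}(p)\le\max\{p,\pp\}^m,$$
and the difference is zero unless $u(S)=\frac12$. For $P=\Bz$ this gives $|P_i(v)-\psi_i(x)|\le2^{-m}$.

For $P=\SSI$ it gives $|P_i(v)-\psi_i(x)|\le2/m$, which we use for the at most two players with $u_i>\frac13$. Now let $u_i\le\frac13$ and $S\subseteq R-i$. If $u(S)$ or $u(S+i)$ equals $\frac12$, then both $u(S)$ and $u(R-i-S)$ are at least $\frac16$. By Markov's inequality this has probability at most $6\min\{p,\pp\}$. Hence $|P_i(v)-\psi_i(x)|\le12\int p^m\pp\le12/m^2$.

In both cases $\sum_{i\in R}|P_i(v)-\psi_i(x)|=O(n^{-1/3})$, and the claim follows.
\end{proof}

It will turn out that the auxiliary players can exceed their budget only in the following three configurations.

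\begin{definition}
A tie-breaking game is of \emph{type} $h\in\{2,3,4\}$ if, after renaming the regular players, the subsets of $H=[h]$ behave as follows. The supersets of the listed winning sets surely win. Nothing is required of the open sets. All other subsets of $H$ surely lose.
$$\begin{array}{cll}
\hline
\text{type}&\text{winning}&\text{open}\\\hline
2&12&1\\
3&12&13,\ 23\\
4&12,\ 134&13,\ 14,\ 234\\\hline
\end{array}$$
\end{definition}

In each type, $12$ wins and every winning coalition contains $1$ or $2$. So these two players are at least as desirable as every other player, and they have the two largest values of either index.

We choose $r$ so as to avoid the expensive instances of these types. This is possible whenever none of the games in Table~\ref{tab_small}, supplemented by null players, is already good enough.

\begin{table}[ht]
$$\begin{array}{lll}
\hline
\text{game}&10\cdot\nBz&12\cdot\SSI\\\hline
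{[1;1]}&(10)&(12)\\
{[4;3,1,1,1]}&(7,1,1,1)&(9,1,1,1)\\
{[3;2,1,1]}&(6,2,2)&(8,2,2)\\
{[5;3,2,1,1]}&(5,3,1,1)&(7,3,1,1)\\
{[2;1,1]}&(5,5)&(6,6)\\
{[5;2,2,1,1]}&\frac54\cdot(3,3,1,1)&(5,5,1,1)\\
{[5;3,2,2,1]}&\frac56\cdot(5,3,3,1)&(5,3,3,1)\\\hline
\end{array}$$
\caption{Power vectors of seven small weighted games}\label{tab_small}
\end{table}

\subsection{The Banzhaf index}
For a non-increasing vector $x$ put
$$\Lambda(x)=\frac{x_1+x_2}6+\min\Big\{\frac{x_1+x_2}6,\ x_2,\ \max\Big\{\frac{x_1-x_2}2,x_3\Big\}\Big\}.$$
The next two lemmas are proved in Appendix~\ref{app_bz}.

\begin{lemma}\label{lem_bz_cost}
Let $v$ be a tie-breaking game. Let $c_1\ge c_2\ge\dots$ be the absolute Banzhaf values of its regular players, and let $C=\Bz_R(v)$. Then $C\ge1$. If $c_1+c_2\le\frac9{10}C$, then $\Bz_M(v)\le\max\{\frac{19}{80}C,\Lambda(c)\}$.
\end{lemma}

\begin{lemma}\label{lem_bz_choice}
Let $D\ge0$ be non-increasing with sum $10$. Suppose that its overlap with each vector $10\cdot\nBz$ in Table~\ref{tab_small} is less than $8$. Then there is a non-increasing vector $0\le r\le D$ with sum $8$, with $r_1+r_2\le7$, and with $\Lambda(r)\le\frac{59}{30}$.
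\end{lemma}

\subsection{The Shapley-Shubik index}
The next three lemmas are proved in Appendix~\ref{app_ssi}.

\begin{lemma}\label{lem_ssi_cost}
If a tie-breaking game $v$ is not of type $2$, $3$ or $4$, then $\SSI_M(v)\le0.1656<\frac16$.
\end{lemma}

\begin{lemma}\label{lem_ssi_types}
There is an absolute constant $\delta>0$ with the following property. Let $v$ be a tie-breaking game with $\SSI_M(v)\ge\frac17$. Let $B_1\ge B_2\ge\dots$ be the values $12\SSI_i(v)$ of its regular players. Then, according to the type of $v$,
$$\begin{array}{llll}
\text{type 2:}&B_1+B_2\ge9+\delta;\\
\text{type 3:}&B_1+B_2\ge7+\delta,&B_2\ge2+\delta,&B_2+B_3\ge\frac72+\delta;\\
\text{type 4:}&B_1+B_2\ge7+\delta,&B_1+B_2+B_3+3B_4\ge10+\delta,&B_1+\dots+B_4\ge9+\delta.
\end{array}$$
\end{lemma}

\begin{lemma}\label{lem_ssi_choice}
Let $D\ge0$ be non-increasing with sum $12$. Suppose that its overlap with each vector $12\cdot\SSI$ in Table~\ref{tab_small} is less than $10$. Then there is a vector $0\le r\le D$ with sum $10$ whose non-increasing rearrangement $r^*$ satisfies one of the following:
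\begin{enumerate}
\item[(a)] $r^*_1+r^*_2\le7$;
\item[(b)] $r^*_1+r^*_2\le9$, \ $r^*_2\le2$, \ and $r^*_1+r^*_2+r^*_3+3r^*_4\le10$;
\item[(c)] $r^*_1+\dots+r^*_4\le9$ \ and $r^*_2+r^*_3\le\frac72$.
\end{enumerate}
\end{lemma}

\subsection{Proof of the upper bounds in Theorem~\ref{thm_main}}
Let $(P,L)$ be $(\nBz,10)$ or $(\SSI,12)$, and put $s_0=2/L$. Suppose that for infinitely many $n$ there is a $\sigma$ with $d^P(\sigma,\mathcal T_n)>2s_0$. We may assume that $\sigma$ is non-increasing, so $\sigma(M)\le m/n$. All limits below are taken along these $n$.

Lemma~\ref{lem_bz_choice} or Lemma~\ref{lem_ssi_choice} applies to $D=L\sigma$ and gives a vector $r$. For $i\in R$ put
$$r_i'=\tfrac1L\big(r_i+n^{-1/4}(D_i-r_i)\big)\le\sigma_i .$$
Then $\Vert r'\Vert_1=1-s_0+s_0n^{-1/4}-O(n^{-1/3})$ and $\Vert Lr'-r\Vert_1\to0$. Apply Proposition~\ref{prop_fix} to $r'/\Vert r'\Vert_1$. Let $v$ be the resulting weighted game and $s=P_M(v)$. Using $C\ge1$ in the Banzhaf case, we obtain
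\begin{equation}\label{eq_prop}
\sum_{i\in R}\Big|P_i(v)-\frac{1-s}{\Vert r'\Vert_1}\,r_i'\Big|=O(n^{-1/3}).
\end{equation}

We claim that $\limsup s<s_0$. For the Banzhaf index, Proposition~\ref{prop_fix} gives $c_i/C=r_i/8+o(1)$. Since $r_1+r_2\le7$, Lemma~\ref{lem_bz_cost} applies for large $n$ and yields $\Bz_M(v)/C\le\frac{59}{240}+o(1)$. Thus $s\le\frac{59}{299}+o(1)$, and $\frac{59}{299}<\frac15$.

For the Shapley-Shubik index, suppose that $s\ge\frac16-o(1)$ along a subsequence. By Lemma~\ref{lem_ssi_cost}, $v$ is eventually of type $2$, $3$ or $4$. By \eqref{eq_prop} we have $B_i\le r_i^*+o(1)$ for $i\le4$. For each of the three types, each of the conditions (a), (b), (c) now contradicts one of the inequalities in Lemma~\ref{lem_ssi_types}. This proves the claim.

Consequently $1-s\ge\Vert r'\Vert_1$ for large $n$. By \eqref{eq_prop} and $r'\le\sigma$, the overlap of $P(v)$ and $\sigma$ is at least
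$$\Vert r'\Vert_1-O(n^{-1/3})=1-s_0+s_0n^{-1/4}-O(n^{-1/3})>1-s_0 .$$
So $\Vert P(v)-\sigma\Vert_1<2s_0$, a contradiction.\qed

\section{Power distributions which are concentrated on two players}\label{sec_two}
Put $U(x)=\frac{14+2x}{37+x}$ and $V(x)=\frac{28+x}{74-22x}$. For $n\ge3$ and $x=2^{3-2\lceil n/2\rceil}$ let
$$\beta_n=\begin{cases}U(x)&\text{if }n\equiv0,3\pmod4,\\V(x)&\text{if }n\equiv1,2\pmod4.\end{cases}$$
These are the numbers of \cite[Conjecture 1]{K12}. For $n=3,5,7,9,\dots$ they decrease through $\frac25,\frac{15}{38},\frac{30}{79},\frac{239}{630},\dots$ to $\frac{14}{37}$. The value $\beta_{11}=0.37846\ldots$ is the computational bound quoted in \cite{K16}.

\begin{theorem}\label{thm_two}
Let $n\ge3$ and $\mathcal T_n\subseteq\mathcal V_n\subseteq\mathcal S_n$. For $\sigma=(\frac34,\frac14,0,\dots,0)$ and $\sigma'=(\frac7{10},\frac3{10},0,\dots,0)$ we have
$$d^{\SSI}(\sigma,\mathcal V_n)=\frac13,\qquad d^{\nBz}(\sigma',\mathcal V_n)=\frac25,\qquad d^{\nBz}(\sigma,\mathcal V_n)=\beta_n .$$
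\end{theorem}

In both parts of the proof, $v$ is a simple game and $H=\{1,2\}$. We write $b$ for the normalized power vector of $v$ and put $t=1-b_1-b_2$.

\subsection{The Shapley-Shubik index}
Let $G$ be the winning probability of a non-constant monotone function. Put $\mu=\int G$ and $\gamma=1/\mu-1$, so that $\int p^\gamma=\mu$. By Theorem~\ref{thm_iso}(2) there is a $p_0$ with $(p-p_0)(G(p)-p^\gamma)\ge0$ for all $p$. Hence
$$\int p\pp\,G'=\int(2p-1)G\ge\int(2p-1)p^\gamma=\frac{\mu(1-\mu)}{1+\mu}.$$
Passing to the dual function replaces $\mu$ by $1-\mu$ and does not change the left side. The right side is at least $\mu/2$ on $[0,\frac13]$ and at least $\frac16$ on $[\frac13,\frac12]$. Therefore
$$\int p\pp\,G'\ge\min\{\tfrac12\langle\mu\rangle,\tfrac16\},$$
and this also holds for constant functions.

Let $\mu_i=\int G_{\{i\}}$ for $i=1,2$. By \eqref{eq_in} and \eqref{eq_out} we have $b_1-b_2=\mu_1-\mu_2$ and $t\ge\int p\pp\,(G_{\{1\}}'+G_{\{2\}}')$. Suppose that $\Vert b-\sigma\Vert_1<\frac13$. Then $t<\frac16$, $b_1>\frac7{12}$ and $b_2>\frac1{12}$. From $t<\frac16$ we get
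$$\langle b_1-b_2\rangle\le\langle\mu_1\rangle+\langle\mu_2\rangle\le2t .$$
If $b_1-b_2\le2t$, then $b_1\le\frac{1+t}2<\frac7{12}$. If $b_1-b_2\ge1-2t$, then $b_2\le\frac t2<\frac1{12}$. Both are impossible. The game $[3;2,1,1,0,\dots,0]$ attains the distance $\frac13$.

\subsection{The Banzhaf index}
\begin{lemma}\label{lem_two}
If $t<\frac15$ and $b_1>\frac12$, then there is a $y\in2^{2-n}\mathbb Z\cap[0,\frac14)$ with
$$t\ge\frac{T(y)}{2+T(y)}\qquad\text{and}\qquad b_2\le\frac y{2+T(y)}.$$
\end{lemma}
\begin{proof}
Let $a=\Bz_1(v)+\Bz_2(v)$, $x=\Bz_1(v)-\Bz_2(v)$, $\tau=\sum_{i\ge3}\Bz_i(v)$ and $\alpha_i=G_{\{i\}}(\frac12)$. By \eqref{eq_in} we have $a\le1$ and $x=\alpha_1-\alpha_2\in2^{2-n}\mathbb Z$. Equation \eqref{eq_out}, Theorem~\ref{thm_iso}(1) and subadditivity give
$$\tau\ge\tfrac12\big(T(\alpha_1)+T(\alpha_2)\big)\ge\tfrac12T(x).$$
From $t<\frac15$ we get $\tau<\frac14$. By \eqref{eq_T}, $y=\langle x\rangle$ then satisfies $y\le\tau$. From $b_1>\frac12$ we get $x>\tau$, so $x=1-y$. Finally,
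$$t=\frac\tau{a+\tau}\ge\frac\tau{1+\tau},\qquad b_2=\frac{a-x}{2(a+\tau)}\le\frac y{2(1+\tau)},$$
and $\tau\ge\frac12T(y)$.
\end{proof}

Suppose that $\Vert b-\sigma'\Vert_1<\frac25$. Then $t<\frac15$, $b_1>\frac12$ and $b_2>\frac1{10}$. But Lemma~\ref{lem_two} and \eqref{eq_T} give $b_2\le\frac y{2+2y}<\frac1{10}$. The game $[2;1,1,0,\dots,0]$ attains the distance $\frac25$.

Suppose next that $\Vert b-\sigma\Vert_1<\frac25$. Again $t<\frac15$ and $b_1>\frac12$, so Lemma~\ref{lem_two} gives
$$\Vert b-\sigma\Vert_1\ge\max\{2t,\tfrac12-2b_2\}\ge\Delta(y):=\max\Big\{\frac{2T(y)}{2+T(y)},\ \frac12-\frac{2y}{2+T(y)}\Big\}.$$
For $n=3$ only $y=0$ is possible, and $\Delta(0)=\frac12$. So the distance $\frac25=\beta_3$ of $[3;2,1,1]$ is optimal.

For $n\ge4$ and $y\in2^{2-n}\mathbb Z\cap[0,\frac14]$, consider the weighted game $\ell_{(2-y)/4}=z_1\wedge(z_2\vee\ell_{1-y})$. It has $(b_1,b_2,t)=(2-y,y,T(y))/(2+T(y))$ with $b_2\le\frac14$, so its distance from $\sigma$ is exactly $\Delta(y)$. Since $\Delta(\frac14)=\frac25$, the following lemma completes the proof of Theorem~\ref{thm_two}. It is proved in Appendix~\ref{app_lex}.

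\begin{lemma}\label{lem_dyadic}
For $n\ge4$, the minimum of $\Delta$ on $2^{2-n}\mathbb Z\cap[0,\frac14]$ is $\beta_n$.
\end{lemma}

\section{Conclusion and future work}\label{sec_conclusion}
In a sufficiently large committee, a weighted game can always place four fifths of the Banzhaf power, or five sixths of the Shapley-Shubik power, where it is wanted. No better guarantee is possible with simple games. The worst case is attained by distributions that give all power to two players.

Whether the two upper bounds hold for $3\le n<n_0$ remains open. Our proof needs many auxiliary players with little desired power, so for a small committee it gives the bounds only after adding players whose desired power is zero. The weights come from a fixed point theorem, and we do not claim that they can be found efficiently. It would also be interesting to know the worst-case error for the other indices studied in \cite{K16}, such as the Public Good index and the Johnston index.

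\appendix

\section{Details for lexicographic games and the Takagi function}\label{app_lex}

\begin{proof}[Proof of Lemma~\ref{lem_lex}]
We use induction on the number of players. Constant games are trivial, and by duality we may assume $\ell=\ell_y$ with $0<y\le\frac12$. Then $\ell=z_1\wedge\dots\wedge z_a\wedge(z_{a+1}\vee\ell')$, where $a\ge1$ and $\ell'$ is a lexicographic game on fewer players. (If $\ell'\equiv1$, the vote $z_{a+1}$ is irrelevant and need not exist.) With $F=G_{\ell'}$ we have $G_\ell=p^a(p+\pp F)$ and
$$G_\ell'=(1-F)(a+1)p^a+Fap^{a-1}+p^a\pp F'.$$
The numbers $e_a=\max_pap^a\pp=(\frac a{a+1})^{a+1}$ increase to $1/e$. The induction hypothesis gives $p\pp\,G_\ell'\le e_{a+1}+\frac2{5a}e_a$. For $a=1$ this equals $\frac8{27}+\frac1{10}$. It is at most $\frac65e_3$ for $a=2$, at most $\frac{17}{15}e_5$ for $a=3,4$, and at most $\frac{27}{25e}$ for $a\ge5$. All these numbers are less than $\frac25$.
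\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_dyadic}]
The functional equation gives $T(\frac15)=\frac8{15}$, $T(\frac25)=\frac23$ and $T(\frac3{20})=\frac7{15}$. For $i\ge2$ and $h=2^{-i}$, let $[y_i^-,y_i^+]$ be the dyadic interval of length $h$ that contains $\frac3{20}=(0.00\overline{1001})_2$. Write $y_i^-=\frac3{20}-\varphi h$.

On a dyadic interval of length $h$, the sum of the first $i$ terms of $T$ is linear. The other terms are non-negative and vanish at the endpoints. On $[y_i^-,y_i^+]$ this linear function has the value $\frac7{15}-hT(\varphi)$ at $\frac3{20}$. Its slope $d$ is the number of zeros minus the number of ones among the first $i$ binary digits. This gives the following table.
$$\begin{array}{ccccccc}
\hline
i\bmod4&\varphi&d&15T(y_i^-)&15T(y_i^+)&\Delta(y_i^-)&\Delta(y_i^+)\\\hline
2&3/5&2&7-28h&7+2h&\frac{14+4h}{37-28h}&U(2h)\\
3&1/5&1&7-11h&7+4h&V(h)&U(4h)\\
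0&2/5&2&7-22h&7+8h&V(2h)&U(8h)\\
1&4/5&3&7-44h&7+h&V(4h)&U(h)\\\hline
\end{array}$$
Here we used that the first expression in $\Delta$ is at least the second if and only if $3T(y)+4y\ge2$. This holds at every $y_i^+$ and fails at every $y_i^-$.

On any dyadic interval, $T$ lies above its chord. Each of the two expressions in $\Delta$ is non-decreasing in $T$, and it is monotone in $y$ when $T$ is replaced by the chord. So each attains its minimum over a dyadic interval at an endpoint. Apply this to the first expression on the intervals $[y_{i+1}^+,y_i^+]$ and to the second on the intervals $[y_i^-,y_{i+1}^-]$. These are dyadic or degenerate. It follows that the required minimum is attained at some $y_i^\pm$ with $2\le i\le n-2$.

For $0<x\le\frac18$ we have $U(x/4)<V(x)<U(4x)$. So the smaller value of $\Delta$ in the four rows is $U(2h)$, $V(h)$, $V(2h)$ and $U(h)$, respectively, and it is non-increasing in $i$. For $i=n-2$ it equals $\beta_n$.
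\end{proof}

\section{Details for the Banzhaf index}\label{app_bz}

\begin{proof}[Proof of Lemma~\ref{lem_bz_cost}]
Write the votes as uniformly random signs $\xi_i=\pm1$. Then $\Bz_i(v)=\mathbb E[(2v-1)\xi_i]$, and Definition~\ref{def_tb} gives $\sum_iu_i\Bz_i(v)=\mathbb E|\sum_iu_i\xi_i|$. Let $u_1^*\ge u_2^*\ge\dots$ be the entries of $u$. Correlating $\sum_iu_i\xi_i$ with a dictator and with a majority of three players yields
$$\sum_iu_i\Bz_i(v)\ge\max\{u_1^*,\ \tfrac12u_1^*+u_3^*\}.$$
In particular $C\ge1$. Averaging the two terms with coefficients $\frac{17}{19}$ and $\frac2{19}$ shows that the maximum is at least $\frac2{19}(9u_1^*+u_3^*)$. If $c_1+c_2\le\frac9{10}C$, the left side is at most $\frac C{10}(9u_1^*+u_3^*)$. Hence $C\ge\frac{20}{19}$. It now suffices to show that $\Bz_M(v)\le\max\{\frac14,\Lambda(c)\}$.

Take $H=K$ and put $\alpha_A=G_A(\frac12)$. Conditioning on the votes of the regular players and using \eqref{eq_T}, we get
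\begin{equation}\label{eq_bzM}
\Bz_M(v)\le2^{-k}\sum_{A\in\mathcal E}\Big(\tfrac23+2\min\{\tfrac13,\alpha_A,1-\alpha_A\}\Big).
\end{equation}
So $\Bz_M(v)\le\frac14$ whenever $|\mathcal E|\le\frac3{16}2^k$.

If $j=1$, there are no ties. If $j\ge3$, the ties and their complements in $K$ are $2|\mathcal E|$ distinct sets whose intersections with $J$ lie in the antichain $\mathcal U$. Hence $2|\mathcal E|\le\frac382^k$.

Let $J=\{1,2\}$. Every tie contains exactly one of these two players, and the ties containing a given one induce an antichain on $K-J$. For $k\ge5$ this gives $|\mathcal E|\le\frac3{16}2^k$. For $k=4$ there are at most three ties, since four would include the disjoint sets $13$ and $24$. Up to symmetry only two cases remain, and in both $c_1+c_2=1$.

\emph{$k=2$ and $\mathcal E=\{1\}$.} The game is of type $2$, with $c_1-c_2=\alpha_1$ and $c_2=\frac{1-\alpha_1}2$. By \eqref{eq_bzM},
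$$\Bz_M(v)\le\tfrac16+\min\{\tfrac16,\tfrac{c_1-c_2}2,c_2\}\le\Lambda(c).$$

\emph{$k=3$ and $\mathcal E=\{13,23\}$.} The game is of type $3$. Let $\alpha=\alpha_{13}\ge\alpha'=\alpha_{23}$. By \eqref{eq_in}, $c_2=\frac{2-\alpha+\alpha'}4$ and $c_3\ge\Bz_3(v)=\frac{\alpha+\alpha'}4$. By \eqref{eq_bzM},
\[\Bz_M(v)\le\tfrac16+\min\{\tfrac16,\tfrac{\alpha+\alpha'}4,\tfrac{1-\alpha+\alpha'}4\}\le\Lambda(c).\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_bz_choice}]
Let $t=10-D_1-D_2$. If $t\le1$, then $\lfloor D_1\rfloor+\lfloor D_2\rfloor\ge8$, so $(D_1,D_2)\ge(a,8-a)$ for some $a\in\{4,\dots,8\}$. Each of these pairs is dominated by a vector of the table, which contradicts the assumption. Thus $t>1$.

By the \emph{truncation} of $D$ we mean $r_i=\min\{D_i,\theta\}$, with $\theta$ chosen to give the required sum. If $\theta\ge D_3$, then $r_1+r_2=8-t$. Otherwise $r_1=r_2=r_3$, so $r_1+r_2\le\frac{16}3$. For $t\ge2.1$ the truncation therefore has $r_1+r_2\le5.9$ and $\Lambda(r)\le\frac{59}{30}$.

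Now let $1<t<2.1$, so $D_1+D_2>7.9$. Suppose that $D_3\ge0.8$. Choose the vector of the table that starts with $(7,1)$, $(6,2)$, $(5,3)$ or $(\frac{15}4,\frac{15}4)$, according to whether $D_1$ lies in $[6.5,10]$, $[5.5,6.5)$, $[4.2,5.5)$ or below $4.2$. The first two coordinates contribute at least $7.2$ to the overlap, and the third at least $0.8$. This is a contradiction, so $D_3<0.8$.

If $D_2\le2.8$, put $r_2=\max\{D_2-2,D_3\}\le0.8$, $r_1=8-t-r_2$, and $r_i=D_i$ for $i\ge3$. If $D_2>2.8$, the vector $(6,2,2)$ forces $D_1<6$. In this case we take the truncation, which has $r_1+r_2=8-t$, $r_1-r_2\le1.2$ and $r_3<0.8$. In both cases $\Lambda(r)\le\frac76+\frac45=\frac{59}{30}$.
\end{proof}

\section{Details for the Shapley-Shubik index}\label{app_ssi}
Let $v$ be a tie-breaking game and $s=\SSI_M(v)$. For $A\subseteq H\subseteq R$ put $g_A(p)=\sum_{i\in M}I_i^p(v_A)$. Conditioning on the regular players and using Lemma~\ref{lem_lex}, we get
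\begin{equation}\label{eq_g}
0\le g_A\le G_A',\qquad\int g_A\le1,\qquad p\pp\,g_A\le\tfrac25 .
\end{equation}
By \eqref{eq_out} we have $s=\sum_{A\subseteq H}s_A$, where $s_A=\int p^a\pp^{\,b}g_A$, $a=|A|$ and $b=|H|-|A|$. Sets that surely win or surely lose contribute nothing. For $a,b\ge1$, \eqref{eq_g} gives four bounds:
\begin{enumerate}
\item[(i)] $s_A\le\max_pp^a\pp^{\,b}$;
\item[(ii)] $s_A\le\frac25\int p^{a-1}\pp^{\,b-1}=\frac25\cdot\frac{(a-1)!(b-1)!}{(a+b-1)!}$;
\item[(iii)] $s_A\le1/\sqrt{350}$ if $a=b=2$;
\item[(iv)] $s_A\le0.0276$ if $\{a,b\}=\{2,3\}$.
\end{enumerate}
The first two are immediate. For (iii), the Cauchy-Schwarz inequality gives $s_A^2\le\int p^4\pp^{\,4}g_A\le\frac25\int p^3\pp^{\,3}=\frac1{350}$. For (iv) we may assume $a=3$. The unimodal function $p^3\pp^{\,2}$ is at least $0.0132$ on $[0.3,0.85]$ and at most $0.0139$ outside this interval. Hence
$$s_A\le0.0139+\frac25\int_{0.3}^{0.85}\frac{p^3\pp^{\,2}-0.0132}{p\pp}\,dp\le0.0139+0.0269-0.0132=0.0276,$$
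because $\int_{0.3}^{0.85}p^2\pp\,dp<0.06725$ and $\int_{0.3}^{0.85}\frac{dp}{p\pp}=\ln\frac{119}9>\frac52$.

\begin{proof}[Proof of Lemma~\ref{lem_ssi_cost}]
Take $H=K$, so that only ties contribute to $s$. We may assume that a tie exists, so $j\ge2$. A tie of size one is the only tie, since the ties form an intersecting antichain.

\emph{Case 1: two players $1,2\in J$ have $u_1+u_2>\frac12$.} Then $12$ surely wins, and every tie contains exactly one of $1$ and $2$. For $i=1,2$, the ties containing $i$ induce an antichain $\mathcal E_i$ on the other $k-2$ players of $K$.
\begin{itemize}
\item Let $k\ge6$. By (ii), a member $X\in\mathcal E_i$ contributes at most $\frac2{5(k-1)}\binom{k-2}{|X|}^{-1}$. The LYM inequality gives $s\le\frac4{5(k-1)}\le0.16$.
\item Let $k=5$. If $\mathcal E_i$ contains the empty or the full set, this is its only member, and it contributes at most $4^4/5^5<0.0828$ by (i). Otherwise $\mathcal E_i$ has at most three members, which contribute at most $0.0828$ in total by (iv). So $s\le0.1656$.
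\item Let $k=4$. With one tie, $s\le\frac{27}{256}$ by (i). If all ties are pairs, there are at most two of them, and $s\le\frac18$. Otherwise we may assume that $234$ is a tie and that there is a second tie. Then $1$ and the proper subsets of $234$ surely lose. If $134$ is a tie, the game is of type $3$. If $13$ or $14$ is a tie, then $134$ surely wins and the game is of type $4$.
\item Let $k=3$. With one tie, $s\le\frac4{27}$. Otherwise the ties are $13$ and $23$, and the game is of type $3$.
\item For $k=2$ the game is of type $2$.
\end{itemize}

\emph{Case 2: all pairs in $J$ have $u$-weight at most $\frac12$.} Then $j\ge4$, and the members of $\mathcal U$ have between $2$ and $j-2$ elements.

Let $j\ge5$. The bound (ii) is the same for a tie and for its complement in $K$. The ties and their complements are distinct sets whose intersections with $J$ lie in $\mathcal U$. Summing over all such sets gives
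$$s\le\frac15\sum_{A\in\mathcal U}\int p^{|A|-1}\pp^{\,j-|A|-1}=\frac15\sum_{A\in\mathcal U}\frac j{|A|(j-|A|)}\binom j{|A|}^{-1}.$$
For $j\ge6$ the LYM inequality yields $s\le\frac j{10(j-2)}\le0.15$. For $j=5$, any two pairs in $\mathcal U$ intersect, since all five weights are positive. So there are at most four such pairs, $|\mathcal U|\le8$, and $s\le\frac15\cdot\frac8{12}=\frac2{15}$.

Let $j=4$. Then $u$ is uniform on $J$, and $\mathcal U$ consists of the six pairs. For each pair, the ties extending it induce an antichain on the $l=k-4$ players of $K-J$. If $l=0$, there are at most three ties, and (iii) gives $s\le3/\sqrt{350}<0.161$. If $l=1$, there are at most six ties, and (iv) gives $s\le0.1656$. If $l\ge2$, then by (ii) a tie with $x$ players outside $J$ contributes at most
$$\frac25\cdot\frac{(x+1)(l-x+1)}{(l+1)(l+2)(l+3)}\binom lx^{-1}\le\frac2{75}\binom lx^{-1}.$$
The LYM inequality gives $s\le\frac{12}{75}=0.16$.
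\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_ssi_types}]
Let $v$ be of type $h$ and $H=[h]$. Let $b^0$ be twelve times the Shapley-Shubik vector of the game in which all open sets lose. Thus $b^0=(6,6)$, $(6,6,0)$ or $(7,3,1,1)$. For a non-zero vector $\lambda\ge0$ on $H$, equation \eqref{eq_in} gives
$$12\sum_{i\in H}\lambda_i\SSI_i(v)=\lambda\cdot b^0+12\sum_{A\text{ open}}\int\pi_AG_A,\qquad\pi_A(p)=p^{|A|-1}\pp^{\,h-|A|-1}\big(\lambda(A)-\lambda(H)p\big).$$
On $(0,1)$ the polynomial $\pi_A$ is positive to the left of $\theta_A=\lambda(A)/\lambda(H)$ and negative to the right. Hence
\begin{equation}\label{eq_cert}
12\sum_{i\in H}\lambda_i\SSI_i(v)=\Big(\lambda\cdot b^0+12\sum_{A\text{ open}}\int_{\theta_A}^1\pi_A\Big)+12\sum_{A\text{ open}}\int|\pi_A|\cdot\big|G_A-\mathbf 1_{p>\theta_A}\big| .
\end{equation}
The bracket takes the following values, with the open sets in the order of their definition.
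$$\begin{array}{cll}
\hline
\text{type}&\lambda&\text{value}\\\hline
2&(1,1)&12-3=9\\
3&(1,1,0)&12-5/2-5/2=7\\
3&(0,1,0)&6-4-0=2\\
3&(0,1,1)&6-5/2-0=7/2\\
4&(1,1,0,0)&10-3/8-3/8-17/8>7\\
4&(1,1,1,3)&14-64/27-10/27-193/216>10\\
4&(1,1,1,1)&12-3/4-3/4-81/64>9\\\hline
\end{array}$$

Next we bound the last sum in \eqref{eq_cert} from below. Since $s\ge\frac17$, some open set $A$ has $\int p\pp\,g_A\ge s_A\ge\frac1{21}$. By \eqref{eq_g}, the range $|p-\theta_A|\le\frac1{50}$ contributes at most $\frac2{125}$ to this integral. As $p\pp\,g_A\le\frac14G_A'$, the function $G_A$ increases by more than $\frac1{10}$ in total outside this range. By monotonicity, $|G_A-\mathbf 1_{p>\theta_A}|\ge\frac1{20}$ on a subinterval of $[0,1]$ of length $\frac1{50}$ adjacent to $\theta_A$. Only finitely many polynomials $\pi_A$ occur, and none is zero. So the last term of \eqref{eq_cert} is at least an absolute constant $\delta>0$.

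The same bounds hold with players $1$ and $2$ exchanged in type $3$, and with players $3$ and $4$ exchanged in type $4$. Players $1$ and $2$ have the two largest values, and in type $4$ we may name the other two so that $\SSI_3(v)\ge\SSI_4(v)$. The inequalities for the sorted values follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_ssi_choice}]
If $D_1+D_2\le9$, the truncation of $D$ with sum $10$ has $r_1+r_2\le\max\{D_1+D_2-2,\frac{20}3\}\le7$, which is (a). From now on let $D_1+D_2>9$.

\emph{Case 1: $D_3\ge1$.} Put $x=\min\{D_4,1\}$. We use in turn that the overlap with each of the following vectors is less than $10$.
\begin{itemize}
\item $(9,1,1,1)$ gives $D_1<8$.
\item $(8,2,2)$ then gives $D_2>2$ and $D_1<7$.
\item $(7,3,1,1)$ then gives $D_2>3$ and $D_1<6-x$.
\item $(5,5,1,1)$ then gives $D_1>5$ and $D_2<4-x$.
\item $(5,3,3,1)$ then gives $D_3<2-x$.
\end{itemize}
In particular $x=D_4<1$. Let $r$ arise from $D$ by subtracting $2$ from $D_2$. Then $r_1<6$, both $r_2$ and $r_3$ lie in $[1,2)$, and $r_1+r_2+r_3<10-3r_4$. This is (b).

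\emph{Case 2: $D_3<1$.} Let $\Sigma=D_1+\dots+D_4$ and suppose that $\Sigma\ge11$. For $a\in\{9,7,5\}$, the overlap with $(a,10-a,1,1)$ equals
$$\Sigma-\max\{D_1-a,0\}-\max\{D_2-10+a,0\}.$$
It is at least $10$ if both maxima are positive. So for each $a$ we must have $D_1>a+1$ or $D_2>11-a$. The dictator gives $D_1<10$, so $a=9$ gives $D_2>2$. Then $(8,2,2)$ gives $D_1<8$, so $a=7$ gives $D_2>4$. Then $(6,6)$ gives $D_1<6$, so $a=5$ gives $D_2>6$. This contradicts $D_2\le D_1$. Hence $\Sigma<11$.

Put $r_2=\max\{D_2-2,D_3\}$, $r_1=D_1+D_2-2-r_2$, and $r_i=D_i$ for $i\ge3$. This vector is non-increasing, and $r_1+\dots+r_4=\Sigma-2<9$. The vector $(5,5,1,1)$ gives $\min\{D_1,5\}+\min\{D_2,5\}+D_3<10$. So $D_2<5$, and $D_1>\frac92$ implies $D_2+D_3<\frac{11}2$. Therefore $r_2+r_3\le\frac72$, which is (c).
\end{proof}

\end{document}
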